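\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ob}{\bar\omega}
\allowdisplaybreaks[4]

\begin{document}

\title{On the Price of Imperfect Sensing in Opportunistic Access to Independent, Positively Correlated Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses $k$ of $N$ independent, not necessarily identical, two-state Markov channels, each positively correlated in time. An idle channel returns an acknowledgement unless a false alarm occurs, which has probability $\epsilon$. We reduce this restless bandit problem to the one with perfect sensing. A randomized filter turns the acknowledgements into reports that have exactly the law of error-free observations, so that any perfect-sensing policy can be run unchanged, with no additional sensing. For every monotone submodular utility, the relative loss is at most $\epsilon+2\sqrt{\epsilon(1+\ln(kL))}$, where $L$ is the longest correlation time. If the utility is additive and the policy stays on idle channels, a fraction $(1-\sqrt\epsilon)^2$ of the reward is kept. We then study the worst-case fraction $\rho(\epsilon)$ of the optimal long-run throughput that survives false alarms, over all $N$, $k$, bandwidths and channels of this kind. As $\epsilon\to0$, the loss $1-\rho(\epsilon)$ is $\Omega(\sqrt\epsilon)$ and $O(\sqrt{\epsilon\ln(1/\epsilon)})$; for identical channels the worst-case loss is $\Theta(\sqrt\epsilon)$. As $\epsilon\to1$, $\rho(\epsilon)\sim(1-\epsilon)^2$.
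\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit (RMAB), imperfect sensing, black-box reduction, opportunistic spectrum access (OSA)
\end{IEEEkeywords}

\section{Introduction}

We consider a transmitter that can use many channels but can examine only a few of them in each slot. When each channel is a two-state Markov chain, deciding which ones to examine is a restless multi-armed bandit (RMAB) problem. Much is known about it if sensing is error-free and the chains are positively correlated. The myopic policy maximizes throughput on identical channels~\cite{Ahmad09b,Ahmad09}, and there are closed-form indices and approximation algorithms for non-identical ones~\cite{Liu10,Guha10}.

Sensing errors make the belief update non-linear, and these results have been revisited one at a time. Wang, Chen, Liu and Al Agha~\cite{Wang12} raise the question of how sensing errors affect the RMAB problem, and explain why the perfect-sensing analysis does not carry over. They prove that the myopic policy remains optimal on identical channels under a condition on the discount factor, provided that the false alarm probability satisfies
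\begin{equation}\label{eq:old}
\epsilon<\frac{p_{01}(1-p_{11})}{p_{11}(1-p_{01})}.
\end{equation}
This bound vanishes for slowly varying channels, which are those on which tracking pays most.

In this paper we ask whether the theory of perfect sensing can be transferred as a whole, and how much of the optimal reward false alarms can destroy. There are two obstacles.
\begin{itemize}
\item Errors cannot be ignored. A policy that believes every missing acknowledgement leaves an idle channel after about $1/\epsilon$ slots, however long the idle period is.
\item Errors cannot simply be corrected by sensing again. The repetition displaces the sensing of another channel, and on non-identical channels too little is known about the optimal policy to price that displacement.
\end{itemize}

We avoid both by changing what the policy is told. A filter sometimes reports a silent channel as idle, with just the probability that makes the reports indistinguishable from error-free observations. For independent, positively correlated channels we obtain the following results.
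\begin{itemize}
\item \emph{A reduction} (Theorem~\ref{thm:reduction} and Corollary~\ref{cor}). Every perfect-sensing policy can be run through the filter, for every $\epsilon<1$, horizon, discount factor and initial belief. For monotone submodular utilities, the relative loss is $O(\sqrt{\epsilon(1+\ln(kL))})$, where $k$ channels are sensed per slot and $L$ is the longest correlation time. For additive utilities and policies that stay on idle channels, it is at most $2\sqrt\epsilon$.
\item \emph{The price of false alarms} (Theorems~\ref{thm:id} and~\ref{thm:price}). The optimal long-run throughput drops by a fraction $O(\sqrt{\epsilon\ln(1/\epsilon)})$ as $\epsilon\to0$. The constant is absolute: it does not depend on the numbers of channels and sensors, the bandwidths or the correlation times. A loss of order $\sqrt\epsilon$ does occur, and this is the exact worst-case order for identical channels. As $\epsilon\to1$, the worst-case surviving fraction is $(1+o(1))(1-\epsilon)^2$.
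\end{itemize}
For non-identical channels and small $\epsilon$, a factor $\sqrt{\ln(1/\epsilon)}$ remains between our bounds.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} constructs the filter, states the main results and applies them to two examples. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Channel and Sensing Model}

There are $N$ independent channels. In slot $t=1,\dots,T$, channel $i$ is idle ($S_i(t)=1$) or busy ($S_i(t)=0$). It is a Markov chain with transition probabilities $p^{(i)}_{01},p^{(i)}_{11}$ into the idle state, and it starts idle with probability $\omega_i(1)$. Throughout, the parameters are known and $0<p^{(i)}_{01}\le p^{(i)}_{11}$. Put
\[
\lambda_i\triangleq p^{(i)}_{11}-p^{(i)}_{01},\qquad L_i\triangleq\frac1{1-\lambda_i},\qquad \ob_i\triangleq p^{(i)}_{01}L_i,\qquad L\triangleq\max_iL_i.
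\]
Thus $L_i$ is the correlation time and $\ob_i$ is the stationary idle probability. One transition maps a belief $x$ to $\tau_i(x)\triangleq\lambda_ix+(1-\lambda_i)\ob_i$.

In slot $t$ the user senses a set $\mathcal A(t)$ of at most $k$ channels. For each of them it observes the acknowledgement (ACK) indicator
\[
Y_i(t)\triangleq S_i(t)\,\xi_i(t).
\]
The $\xi_i(t)$ are independent Bernoulli variables with mean $q\triangleq1-\epsilon$, independent of the channels. We define $Y_i(t)$ by this formula for unsensed channels too. A missing ACK changes a belief $x$ to
\[
\varphi(x)\triangleq\frac{\epsilon x}{1-qx}.
\]
Perfect sensing is the case $\epsilon=0$. Otherwise we take $0<\epsilon<1$.

\begin{remark}
This is the observation model underlying the belief update of~\cite{Wang12,Kliu10}. The miss detection rate does not appear, since a busy channel returns no ACK whether or not the user transmits on it.
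\end{remark}

We use a standard representation of the chains. At the start of each slot $t\ge2$, independently of the past, channel $i$ is \emph{redrawn} with probability $1-\lambda_i$ and keeps its state otherwise. A redrawn channel is idle with probability $\ob_i$. The redraws cut time into \emph{epochs}, on each of which the state is constant.

\subsection{Optimal Sensing Problem and Price of False Alarms}

Let $\mathcal E(t)\triangleq\{i\in\mathcal A(t):Y_i(t)=1\}$. The reward in slot $t$ is $f(\mathcal E(t))$, where the utility $f$ is a non-decreasing submodular set function with $f(\emptyset)=0$. We call $B_i\triangleq f(\{i\})$ the bandwidth of channel $i$. The utility is \emph{additive} if $f(\mathcal E)=\sum_{i\in\mathcal E}B_i$.

A policy $\pi$ chooses $\mathcal A(t)$ from the past observations and a random seed. For $0<\beta\le1$, let
\[
J_\epsilon(\pi)\triangleq\E\sum_{t=1}^T\beta^{t-1}f(\mathcal E(t)),\qquad V_\epsilon\triangleq\max_\pi J_\epsilon(\pi).
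\]
A user can imitate a worse detector by ignoring ACKs at random, so $V_\epsilon$ is non-increasing in $\epsilon$. For additive utilities the same imitation gives $V_\epsilon\le qV_0$.

\begin{definition}[Price of False Alarms]
For an additive utility, $\beta=1$ and $\omega_i(1)=\ob_i$, the optimal long-run throughput is $R_\epsilon\triangleq\liminf_{T\to\infty}V_\epsilon/T$. We define
\[
\rho(\epsilon)\triangleq\inf R_\epsilon/R_0,
\]
where the infimum is over all $N$, $k$, bandwidths and transition probabilities as above with $R_0>0$. The same infimum over identical channels of unit bandwidth is denoted by $\rho_{\rm id}(\epsilon)$.
\end{definition}

A perfect-sensing policy is \emph{persistent} if every channel that it finds idle is sensed again in the next slot. On identical channels, the myopic policy senses the $k$ channels with the largest beliefs. It is persistent when ties are broken in favor of staying.

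\section{Analysis on the Price of Imperfect Sensing}\label{sec:analysis}

We first define the filter and establish its properties. We then prove the reduction, derive the bounds on the price of false alarms, and discuss two examples.

Fix a perfect-sensing policy $\pi$. The following notation refers to $\pi$ running \emph{with perfect sensing}, with expectation $\E_0$.
\begin{itemize}
\item $\mathcal H_t$ is the history before slot $t$: the seed, the sensed sets and the observations. $\mathcal Z(t)$ is the set of channels observed idle in slot $t$.
\item A \emph{discovery} is the first sensing of a channel during one of its idle epochs. From that slot to the end of the epoch the channel is \emph{located}, whether or not it is sensed. Its \emph{age} $a_i(t)$ is the number of slots elapsed since the discovery, starting at $0$.
\item The \emph{supply} of $\pi$ is
\[
\Lambda(\pi)\triangleq\E_0\sum_{t=1}^T\beta^{t-1}\sum_iB_i\,\mathbf 1\{i\text{ is located in slot }t\}.
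\]
\item Given $\alpha\in[\epsilon,1]$, for $i\in\mathcal Z(t)$ let
\[
\psi_i(t)\triangleq\E_0\big[\lambda_i^{\alpha a_i(t)}\,\big|\,\mathcal H_{t+1}\big],
\]
with $0^0=1$. For $i\in\mathcal A(t)\setminus\mathcal Z(t)$ let $\psi_i(t)\triangleq0$. We regard $\psi_i(t)$ as a function of the history.
\end{itemize}

\subsection{Definition and Properties of the Report Filter}

\begin{definition}[Filtered Policy]
The imperfect-sensing policy $\hat\pi$ keeps two numbers per channel, a nominal belief $w_i(t)$ and an actual belief $\omega_i(t)$, with $w_i(1)=\omega_i(1)$. In each slot it senses the set that $\pi$ chooses when given the past \emph{reports} in place of observations. For each sensed channel (we drop the indices), it draws the report $Z\in\{0,1\}$ with fresh randomness according to
\begin{equation}\label{eq:report}
\Pr\{Z=1\mid Y=1\}=\min\Big\{1,\frac{w}{q\omega}\Big\},\qquad
\Pr\{Z=1\mid Y=0\}=\frac{\max\{w-q\omega,0\}}{1-q\omega}.
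\end{equation}
With
\[
m=m(\omega,w)\triangleq
\begin{cases}\omega-(1-w)\varphi(\omega),&q\omega\le w,\\ w,&q\omega\ge w,\end{cases}
\]
it then sets
\begin{equation}\label{eq:update}
(w^+,\omega^+)\triangleq
\begin{cases}
(1,\ m/w),&Z=1,\\
(0,\ (\omega-m)/(1-w)),&Z=0,\\
(w,\ \omega),&\text{channel not sensed}.
\end{cases}
\end{equation}
The beliefs for the next slot are $\tau(w^+)$ and $\tau(\omega^+)$.
\end{definition}

Divisions by zero arise only on events of probability zero. The raw ACKs are used in~\eqref{eq:report} and then forgotten. Under $\hat\pi$, the symbols $\mathcal H_t$ and $\mathcal Z(t)$ refer to reports, and $\psi_i(t)$ is the function defined above, evaluated on the history of reports.

\begin{lemma}[Exactness]\label{lem:exact}
Under $\hat\pi$ and given $\mathcal H_t$, the states $S_i(t)$ are independent with means $\omega_i(t)$. The sensed sets and reports of $\hat\pi$ have the same joint law as the sensed sets and observations of $\pi$ under perfect sensing.
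\end{lemma}

\begin{proof}
The first claim holds for $t=1$. Assume it for $t$. Given $\mathcal H_t$, the sensed set is fixed, and the states, ACKs and reports of different channels are independent. For a sensed channel, \eqref{eq:report} gives
\begin{equation}\label{eq:joint}
\Pr\{Z=1\}=w,\qquad \Pr\{Y=1,Z=1\}=\min\{q\omega,w\},\qquad \Pr\{S=1,Z=1\}=m.
\end{equation}
To check the last identity, note that if $q\omega\ge w$, then $Z=1$ implies $S=1$. If $q\omega\le w$, then $Z=0$ implies $Y=0$, and so $\Pr\{S=1,Z=0\}=(1-w)\varphi(\omega)$.

Hence $\omega^+$ is the posterior given the report, and the first claim holds for $t+1$. The reports are conditionally independent with means $w_i(t)$, and $w_i(t)$ obeys the perfect-sensing belief recursion. This proves the second claim.
\end{proof}

Reports of the right law could also be produced without sensing anything. The next lemma is the central estimate: a channel reported idle is likely to return an ACK, whatever the sensing pattern.

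\begin{lemma}[Fidelity]\label{lem:fidelity}
For every $\alpha\in[\epsilon,1]$, under $\hat\pi$ every $i\in\mathcal Z(t)$ satisfies
\[
\Pr\{Y_i(t)=1\mid\mathcal H_{t+1}\}\ge q\,(1-\epsilon/\alpha)\,\psi_i(t).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:fidelity}.
\end{proof}

The bound decays with the age measured in correlation times. It does not involve the number of times the channel has been sensed, although each sensing risks a false alarm. Large ages are rare, as the next lemma shows.

\begin{lemma}[Age and Supply]\label{lem:supply}
Let $\pi$ be any perfect-sensing policy.
\begin{enumerate}
\item For $0<x<1$, the terms with $\lambda_i^{a_i(t)}\le x$ contribute at most $x\Lambda(\pi)$ to $\Lambda(\pi)$.
\item $\Lambda(\pi)\le kL\,J_0(\pi)$. The factor $k$ can be dropped if $f$ is additive, and the factor $L$ can be dropped if $\pi$ is persistent.
\item Suppose $\omega_i(1)=\ob_i$. Let $u_i$, $r_i$ and $g_i$ be the expected fractions of the $T$ slots in which channel $i$ is sensed, observed idle and located, respectively. Then
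\[
r_i\le g_i\le\min\{\ob_i,\ \ob_iL_iu_i,\ L_ir_i\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:supply}.
\end{proof}

\subsection{Reduction to Perfect Sensing}

\begin{theorem}\label{thm:reduction}
Consider independent, positively correlated channels, a non-decreasing submodular utility, and any horizon, discount factor and initial beliefs. Let $\pi$ be a perfect-sensing policy with $J_0(\pi)>0$. For every $\epsilon\in(0,1)$ and $\alpha\in[\epsilon,1]$,
\begin{equation}\label{eq:main}
J_\epsilon(\hat\pi)\ \ge\ \frac{(1-\epsilon)(1-\epsilon/\alpha)}{1+\alpha}\left(\frac{J_0(\pi)}{\Lambda(\pi)}\right)^{\alpha}J_0(\pi).
\end{equation}
\end{theorem}

\begin{proof}
Write $J=J_0(\pi)$ and $\Lambda=\Lambda(\pi)$. For $i\in\mathcal Z(t)$ let
\[
c_i(t)\triangleq f(\mathcal Z(t)\cap\{1,\dots,i\})-f(\mathcal Z(t)\cap\{1,\dots,i-1\}).
\]
These numbers sum to $f(\mathcal Z(t))$. Monotonicity and submodularity give $0\le c_i(t)\le B_i$ and
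\[
f(\mathcal E(t))\ge f(\mathcal E(t)\cap\mathcal Z(t))\ge\sum_{i\in\mathcal Z(t)}c_i(t)Y_i(t).
\]
Each $c_i(t)$ is determined by $\mathcal H_{t+1}$. Applying Lemma~\ref{lem:fidelity}, and then Lemma~\ref{lem:exact} to pass to the perfect-sensing system, we obtain
\begin{equation}\label{eq:aged}
J_\epsilon(\hat\pi)\ge q(1-\epsilon/\alpha)\ \E_0\sum_t\beta^{t-1}\sum_{i\in\mathcal Z(t)}c_i(t)\lambda_i^{\alpha a_i(t)}.
\end{equation}

Without the factors $\lambda_i^{\alpha a_i(t)}$, the last expectation equals $J$. Every channel in $\mathcal Z(t)$ is located and $c_i(t)\le B_i$. Hence $J\le\Lambda$, and by Lemma~\ref{lem:supply} the terms with $\lambda_i^{a_i(t)}>x$ contribute at least $J-x\Lambda$ to $J$. Since $y^\alpha=\int_0^y\alpha x^{\alpha-1}dx$, the expectation in~\eqref{eq:aged} is at least
\[
\int_0^{J/\Lambda}(J-x\Lambda)\,\alpha x^{\alpha-1}\,dx=\frac{J}{1+\alpha}\Big(\frac J\Lambda\Big)^\alpha.\qedhere
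\]
\end{proof}

The filter does not depend on $\alpha$, so all the bounds~\eqref{eq:main} hold at once.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:reduction}, if $\Lambda(\pi)\le\theta J_0(\pi)$, then
\begin{equation}\label{eq:cor1}
J_\epsilon(\hat\pi)\ge\Big(1-\epsilon-2\sqrt{\epsilon(1+\ln\theta)}\Big)J_0(\pi).
\end{equation}
One can take $\theta=kL$ for every policy. If $f$ is additive and $\pi$ is persistent, then
\begin{equation}\label{eq:cor2}
J_\epsilon(\hat\pi)\ge\max\big\{(1-\sqrt\epsilon)^2,\ \tfrac12(1-\epsilon)^2\big\}\,J_0(\pi).
\end{equation}
\end{corollary}

\begin{proof}
The coefficient of $J_0(\pi)$ in~\eqref{eq:main} is at least $1-\epsilon-\epsilon/\alpha-\alpha(1+\ln\theta)$. Take $\alpha=\sqrt{\epsilon/(1+\ln\theta)}$; if this is less than $\epsilon$, the right side of~\eqref{eq:cor1} is negative. For~\eqref{eq:cor2}, Lemma~\ref{lem:supply} gives $\Lambda(\pi)=J_0(\pi)$, and we take $\alpha=\sqrt\epsilon$ and $\alpha=1$.
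\end{proof}

\subsection{Worst-case Price of False Alarms}

Three further lemmas are needed. The first gives instances on which every policy suffers. The other two remove the dependence on $L$ without assuming that the optimal policy is persistent. They are proved in Appendices~\ref{app:hard}--\ref{app:large}.

\begin{lemma}\label{lem:hard}
For every $\epsilon\in(0,1)$, $\rho_{\rm id}(\epsilon)\le\min\{(1-\epsilon)^2,\ 2/(2+\sqrt\epsilon)\}$.
\end{lemma}

\begin{lemma}\label{lem:small}
For every system with additive utility, $R_\epsilon\ge\big[1-5\sqrt{\epsilon(2+\ln(1/\epsilon))}-82\epsilon\big]R_0$.
\end{lemma}

\begin{lemma}\label{lem:large}
For every system with additive utility, $R_\epsilon\ge q^2\big[1-3q(2+\ln(1/q))\big]R_0$.
\end{lemma}

The idea of Lemma~\ref{lem:small} is that Theorem~\ref{thm:reduction} is weak only when the policy locates far more idle time than it uses. In that case idle channels are so easy to find that a fraction $\epsilon$ of the sensing effort maintains a reserve of them. The reserve replaces all channels below a certain bandwidth, and the supply of the others is at most $O(\epsilon^{-3})$ times the optimal reward.

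\begin{theorem}\label{thm:id}
Consider identical, independent, positively correlated channels with $f(\mathcal E)=|\mathcal E|$. For all $N$, $k$, $T$, $\beta$, initial beliefs and $\epsilon\in(0,1)$, the filtered myopic policy earns at least $\max\{(1-\sqrt\epsilon)^2,\frac12(1-\epsilon)^2\}\,V_0$. Moreover,
\[
\frac{\sqrt\epsilon}{2+\sqrt\epsilon}\le1-\rho_{\rm id}(\epsilon)\le2\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
By~\cite[Theorem~1]{Ahmad09}, with perfect sensing and this utility the myopic policy is optimal on identical channels with $p_{11}\ge p_{01}$, for every $N$, $k$, finite horizon, discount factor and initial belief. It is persistent, so~\eqref{eq:cor2} applies. The left inequality is Lemma~\ref{lem:hard}.
\end{proof}

\begin{theorem}\label{thm:price}
For independent, positively correlated channels with arbitrary bandwidths, and every $\epsilon\in(0,1)$,
\begin{gather*}
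\frac{\sqrt\epsilon}{2+\sqrt\epsilon}\ \le\ 1-\rho(\epsilon)\ \le\ 5\sqrt{\epsilon\Big(2+\ln\frac1\epsilon\Big)}+82\epsilon,\\
1-3(1-\epsilon)\Big(2+\ln\frac1{1-\epsilon}\Big)\ \le\ \frac{\rho(\epsilon)}{(1-\epsilon)^2}\ \le\ 1.
\end{gather*}
In particular, $1-\rho(\epsilon)=\epsilon^{1/2+o(1)}$ as $\epsilon\to0$, and $\rho(\epsilon)\sim(1-\epsilon)^2$ as $\epsilon\to1$. There is an absolute constant $c>0$ such that $\rho(\epsilon)\ge c(1-\epsilon)^2$ for all $\epsilon$.
\end{theorem}

\begin{proof}
The displayed bounds follow from Lemmas~\ref{lem:hard}--\ref{lem:large} and $\rho\le\rho_{\rm id}$. They give $\rho(\epsilon)\ge q^2/2$ for $q\le1/50$. The last claim follows because $\rho$ is non-increasing.
\end{proof}

\subsection{Discussion}

We illustrate the results on the two utilities considered in~\cite{Wang12}.

First let $f(\mathcal E)=|\mathcal E|$, with identical channels having $p_{11}=0.99$ and $p_{01}=0.01$. Condition~\eqref{eq:old} requires $\epsilon$ to be below about $10^{-4}$. At $\epsilon=10^{-2}$, Theorem~\ref{thm:id} guarantees $81\%$ of the perfect-sensing optimum, and the guarantee is the same however slow the channels are. Approximation ratios transfer too. For any additive utility, if a persistent policy earns $\gamma V_0$, then~\eqref{eq:cor2} and $V_\epsilon\le qV_0$ show that its filtered version earns at least $\gamma\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}V_\epsilon$.

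Next let $f(\mathcal E)=\min\{1,|\mathcal E|\}$, so that the user senses $k$ channels and needs one. Here the myopic policy can be suboptimal even without errors~\cite{Wang11,Yliu13}. Applying~\eqref{eq:cor1} to an optimal perfect-sensing policy, whose form need not be known, gives
\[
V_\epsilon\ge\Big(1-\epsilon-2\sqrt{\epsilon(1+\ln(kL))}\Big)V_0 .
\]

The filter needs a constant number of arithmetic operations per channel and slot. It uses only ACKs, so a transmitter and a receiver with shared randomness stay synchronized. By Lemma~\ref{lem:exact}, it leaves unchanged the law of every quantity that depends only on the sensed sets, such as switching cost or sensing energy. Lemmas~\ref{lem:small} and~\ref{lem:large} are existence results, since their constructions start from an optimal perfect-sensing policy.

\section{Related Work}\label{sec:related}

The RMAB problem is due to Whittle~\cite{Whittle88} and is PSPACE-hard in general~\cite{Papa99}; see~\cite{Nino23} for a survey. With perfect sensing, the myopic policy on identical channels is analyzed in~\cite{Zhao08,Ahmad09b,Ahmad09}, and for non-additive utilities in~\cite{Wang11,Yliu13}. For non-identical channels, Liu and Zhao~\cite{Liu10} compute the Whittle index. Guha, Munagala and Shi~\cite{Guha10} give an approximation ratio arbitrarily close to $2$ for $k=1$. Our use of per-channel sensing frequencies follows the relaxations in~\cite{Whittle88,Guha10}.

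The closest work on imperfect sensing is~\cite{Kliu10,Wang12}. These papers prove exact optimality of the myopic policy on identical channels under a false alarm bound of the form~\eqref{eq:old}, and~\cite{Kliu10} also bounds its throughput. Sufficient conditions for non-identical channels are given in~\cite{Wang12b}. Index policies under noisy observations are studied in~\cite{Meshram,LWZ}. These results compare policies at a fixed noise level. We are not aware of an earlier comparison of the noisy and noiseless optima that is uniform over non-identical channels. We do not claim that the filtered policy is exactly optimal.

Several ingredients come from elsewhere. Rule~\eqref{eq:report} is the maximal coupling of two Bernoulli laws~\cite{Lindvall}. Giving a black box a substitute input with the law that it expects is an idea used by Hartline and Lucier in mechanism design~\cite{HL10}. The usual ways of handling noise are perturbation bounds, which grow with the horizon or the mixing time~\cite{KS02}, and repetition of queries~\cite{FRPU94}. The step specific to this paper is Lemma~\ref{lem:fidelity}, which controls the repeated coupling under an arbitrary adaptive sensing pattern.

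\section{Conclusion}\label{sec:conclusion}

On independent, positively correlated two-state channels with ACK feedback, any perfect-sensing policy can be run under false alarms, with an explicit bound on the loss for monotone submodular utilities. The worst-case loss of optimal throughput is $\epsilon^{1/2+o(1)}$ as $\epsilon\to0$, and the worst-case surviving fraction is asymptotic to $(1-\epsilon)^2$ as $\epsilon\to1$. We leave open whether the factor $\sqrt{\ln(1/\epsilon)}$ is needed for non-identical channels. Negatively correlated and dependent channels are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:fidelity}}\label{app:fidelity}

Fix a channel and put $\eta\triangleq\epsilon/\alpha\in[\epsilon,1]$. We show by induction over its sensings that
\begin{equation}\label{eq:inv}
\omega^+\ge(1-\eta)\psi
\end{equation}
after each of them. This suffices. Indeed, \eqref{eq:joint} gives $m\le\min\{\omega,w\}$, and the channels are conditionally independent. So on $\{Z=1\}$,
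\[
\Pr\{Y=1\mid\mathcal H_{t+1}\}=\min\{q\omega,w\}/w\ge qm/w=q\omega^+ .
\]

\textbf{Step 1: $m$ is non-decreasing in $\omega$.} It is continuous, and constant where $q\omega\ge w$. Where $q\omega\le w$,
\[
\frac{\partial m}{\partial\omega}=1-\frac{\epsilon(1-w)}{(1-q\omega)^2}\ge0,
\]
because $1-q\omega\ge\epsilon$ and $1-q\omega\ge1-w$.

\textbf{Step 2: a recursion for $\psi$.} Suppose the previous sensing was $n$ slots earlier, with outcome $z$ and value $\psi'\in[0,z]$. Put $s\triangleq\lambda^n$ and $b\triangleq(1-s)\ob$.

Under perfect sensing, the likelihood of a history factors over the channels. The states and redraw times of this channel are therefore conditioned only on its own observations. With probability $s$ there was no redraw in the $n$ slots, so the state is still $z$ and the age has grown by $n$. With probability $b$ there was a redraw and the channel is now idle, with age $0$. Thus, if the current outcome is $1$,
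\begin{equation}\label{eq:psi}
w=sz+b,\qquad w\psi=s^{1+\alpha}\psi'+b .
\end{equation}
At the first sensing, the same identities hold with $s=z=\psi'=0$ and $b=w=\omega$. They are identities between functions of the history, so they also hold for reports.

\textbf{Step 3: the induction.} If $Z=0$, then $\psi=0$ and~\eqref{eq:inv} is trivial. Let $Z=1$, and put
\[
x\triangleq(1-\eta)\psi',\qquad \underline\omega\triangleq sx+b\le w .
\]
The induction hypothesis gives $\omega\ge\underline\omega$; at the first sensing this is an equality. By Step~1,
\begin{equation}\label{eq:mlow}
m(\omega,w)\ge m(\underline\omega,w)=(sx+b)(1-\epsilon\chi),\qquad \chi\triangleq\frac{1-w}{1-q\underline\omega}\le1 .
\end{equation}
For the term $b$, we use $1-\epsilon\chi\ge1-\epsilon\ge1-\eta$.

If $sx>0$, then $z=1$. Hence $1-w\le1-s$, and
\[
1-q\underline\omega\ge1-\underline\omega=(1-w)+s(1-x)\ge(1-w)+s\eta .
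\]
It follows that
\[
\chi\le\frac{1-s}{1-s+s\eta}\le\frac{1-s}{\eta},\qquad 1-\epsilon\chi\ge1-\alpha(1-s)\ge s^\alpha,
\]
where the last inequality is the concavity of $s^\alpha$.

Substituting both bounds in~\eqref{eq:mlow} and using~\eqref{eq:psi}, we get
\[
m\ge(1-\eta)(s^{1+\alpha}\psi'+b)=(1-\eta)w\psi.
\]
This is~\eqref{eq:inv}.

\section{Proof of Lemma~\ref{lem:supply}}\label{app:supply}

Condition on a discovery of channel $i$ in slot $t_0$. Later redraws are independent of this event, so the epoch still runs in slot $t_0+n$ with probability $\lambda_i^n$. The expected contribution of the discovery to $\Lambda(\pi)$ at age $n$ is therefore $B_i\lambda_i^n\gamma_n$, where
\[
\gamma_n\triangleq\beta^{t_0+n-1}\mathbf 1\{t_0+n\le T\}
\]
is non-increasing in $n$.

1) Let $n_0$ be the least $n$ with $\lambda_i^n\le x$. Then
\[
\sum_{n\ge n_0}\lambda_i^n\gamma_n\le\lambda_i^{n_0}\sum_{n\ge0}\lambda_i^n\gamma_n\le x\sum_{n\ge0}\lambda_i^n\gamma_n.
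\]
Sum over all discoveries.

2) A discovery contributes at most $\beta^{t_0-1}B_iL_i$, and the discovered channel belongs to $\mathcal Z(t_0)$. Hence
\[
\Lambda(\pi)\le L\,\E_0\sum_t\beta^{t-1}\sum_{i\in\mathcal Z(t)}B_i .
\]
If $\pi$ is persistent, the located channels are exactly those of $\mathcal Z(t)$, and this holds without the factor $L$. Finally, $\sum_{i\in\mathcal Z}B_i\le kf(\mathcal Z)$ by monotonicity, and the sum equals $f(\mathcal Z)$ if $f$ is additive.

3) A channel observed idle is located, and a located channel is idle. Thus $r_i\le g_i\le\ob_i$. Given the past, a sensing is a discovery with probability $b\le\ob_i$, where $b$ is as in Appendix~\ref{app:fidelity}. The expected number of discoveries is therefore at most $T\min\{\ob_iu_i,r_i\}$. Each yields at most $L_i$ located slots in expectation.

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

Take $k=1$ and identical channels of unit bandwidth. Let $A$ be the expected number of ACKs in $T$ slots.

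\textbf{Perfect sensing.} As in~\cite{Zhao08}, visit the channels cyclically and leave each one when it is found busy. The sensed channel is idle with probability $p_{11}$ after an ACK. Otherwise it is idle with probability at least $y_N\triangleq\ob(1-\lambda^N)$. Hence $A\ge Ty_N+(p_{11}-y_N)(A-1)$, and
\begin{equation}\label{eq:R0}
\liminf_{N\to\infty}R_0\ge\frac{\ob}{1-p_{11}+\ob}\ge\frac{\ob L}{1+\ob L}.
\end{equation}

\textbf{The bound $(1-\epsilon)^2$.} Consider any imperfect-sensing policy and a channel with belief $\omega$. Let $d$ be the conditional probability that it is idle and has returned no ACK in its current epoch. Initially $d=\ob$. An ACK sets $d$ to $0$. A missing ACK changes it to $\epsilon d/(1-q\omega)\le d$. A transition changes it to $\tau(d)$. So $d\le\ob$ always.

The expected number of epochs that return an ACK is thus at most $q\ob T$. After its first ACK, an epoch returns at most $q(L-1)$ more in expectation. Therefore $R_\epsilon\le q\ob(qL+\epsilon)$, and~\eqref{eq:R0} gives
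\[
\rho_{\rm id}(\epsilon)\le q(q+\epsilon/L)(1+\ob L).
\]
Take $\ob=L^{-2}$ and let $L\to\infty$.

\textbf{The bound $2/(2+\sqrt\epsilon)$.} For $\epsilon>1/4$ it follows from the previous bound. Otherwise let $h\triangleq\sqrt\epsilon\le1/2$, and choose $\ob=h$ and $\lambda=(1-2h)/(1-h)$. Then $p_{11}=1-h$, and the middle expression in~\eqref{eq:R0} is $1/2$.

Under any imperfect-sensing policy, every belief at the start of a slot is at most $p_{11}$, and
\[
\varphi(p_{11})=\frac{h^2(1-h)}{h+h^2(1-h)}\le h=\ob .
\]
So a belief can exceed $h$ only if the last sensing of that channel returned an ACK. There are at most as many sensings of this kind as there are ACKs. Hence $A\le q[hT+(1-2h)A]$, which gives
\[
R_\epsilon\le\frac{qh}{h^2+2qh}\le\frac1{2+h}.
\]
Letting $N\to\infty$ completes the proof.

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

The claim is trivial for $\epsilon>1/4$, so let $\epsilon\le1/4$. Fix $T\ge2L$ and an optimal perfect-sensing policy $\pi$, with $u_i,r_i,g_i$ as in Lemma~\ref{lem:supply}. Write $\bar R\triangleq V_0/T=\sum_iB_ir_i$. We think of the user as having $k$ sensors. If several sensors select the same channel, it is sensed once.

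\textbf{Step 1: a reserve.} Call channel $i$ \emph{slow} if $L_i\ge1/\epsilon$. For slow channels put
\[
v_i\triangleq\min\{u_i,1/L_i\},\qquad n_i\triangleq\lfloor\epsilon L_i\rfloor\ge\epsilon L_i/2 .
\]
In each slot, each sensor is independently \emph{diverted} with probability $\epsilon$. A diverted sensor probes slow channel $i$ with probability $v_i/k$, and does nothing with the remaining probability. This is possible because $\sum_iv_i\le k$.

A slow channel $i$ is \emph{in reserve} in slot $t$ if it was probed in the preceding $n_i$ slots and its latest probe returned an ACK. For $t>L$ this has probability
\begin{equation}\label{eq:x}
x_i\triangleq q\ob_i\big[1-(1-\epsilon v_i/k)^{kn_i}\big]\ge\tfrac12q\ob_i\epsilon v_in_i\ge\tfrac18\epsilon^2g_i .
\end{equation}
Here we used $\epsilon v_in_i\le1$ and $g_i\le\ob_iL_iv_i$. Two further facts are needed.
\begin{itemize}
\item[(a)] The events that two distinct channels are in reserve are non-positively correlated. Indeed, a sensor probes at most one channel per slot, so the probability that neither is probed in its window is at most the product of the two separate probabilities. Given the probe times, the two ACKs are independent, with means $q\ob_i$ and $q\ob_j$.
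\item[(b)] Given the set of channels in reserve, each member has $Y_i(t)=1$ with probability at least $q\lambda_i^{n_i}\ge1-2\epsilon$. This follows by also conditioning on the probe times and using the Markov property at the latest probe.
\end{itemize}

List the slow channels by decreasing bandwidth. Let $\mathcal G$ be the shortest initial segment with $\sum_{i\in\mathcal G}x_i\ge k/\epsilon$, and let $B^*$ be its smallest bandwidth. If there is no such segment, let $\mathcal G$ consist of all slow channels and let $B^*=0$. In both cases $X\triangleq\sum_{i\in\mathcal G}x_i\le2k/\epsilon$. Let $\mathcal R(t)$ be the set of members of $\mathcal G$ that are in reserve.

\textbf{Step 2: the supply above $B^*$ is bounded.} Consider an auxiliary policy. It assigns the sensors to a uniformly random subset of $\mathcal R(t)$ of size $\min\{k,|\mathcal R(t)|\}$, and then applies the diversions.

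By (a), $\E[\,|\mathcal R(t)|-1\mid i\in\mathcal R(t)]\le X$. Given $i\in\mathcal R(t)$, Jensen's inequality shows that $i$ is selected with probability at least
\[
\E\Big[\frac{k}{k+|\mathcal R(t)|-1}\,\Big|\,i\in\mathcal R(t)\Big]\ge\frac k{k+X}\ge\frac\epsilon3 .
\]
By (b), it then returns an ACK to an undiverted sensor with probability at least $(1-2\epsilon)(1-\epsilon)\ge3/8$. This holds in at least half of the slots, and no policy earns more than $V_0$. Therefore
\begin{equation}\label{eq:aux}
\bar R\ge\frac{\epsilon}{16}\sum_{i\in\mathcal G}B_ix_i,\qquad\text{and in particular}\qquad kB^*\le16\bar R .
\end{equation}

Let $\mathcal K\triangleq\{i:B_i>B^*\}$. Its slow members lie in $\mathcal G$. Its other members satisfy $g_i\le r_i/\epsilon$ by Lemma~\ref{lem:supply}. Hence~\eqref{eq:x} and~\eqref{eq:aux} give
\begin{equation}\label{eq:M}
\sum_{i\in\mathcal K}B_ig_i\le\frac{128\bar R}{\epsilon^3}+\frac{\bar R}\epsilon\le M\bar R,\qquad M\triangleq\frac{129}{\epsilon^3}.
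\end{equation}

\textbf{Step 3: the policy.} Run $\pi$ through the filter for false alarm probability $\epsilon'\triangleq1-q^2\le2\epsilon$. In each slot, assign one sensor to each requested channel as described below, and then apply the diversions.
\begin{itemize}
\item For a requested channel in $\mathcal K$, the filter receives its ACK if the sensor is not diverted, and a missing ACK otherwise.
\item For a requested channel outside $\mathcal K$, the filter receives an observation, with false alarm probability $\epsilon'$, of an independent simulated copy of that channel. Its sensor is free.
\item If $|\mathcal R(t)|\ge k$, the free sensors go to distinct channels among the first $k$ members of $\mathcal R(t)$ in index order, avoiding the requested channels of $\mathcal K$. There is room, because at most $k$ channels are requested in all.
\end{itemize}
The filter receives no other information. Its inputs have exactly the law of the model with false alarm probability $\epsilon'$. The reserve depends only on the probes, so Step~1 still applies.

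\textbf{Step 4: the loss.} Let $y\bar R\triangleq\sum_{i\in\mathcal K}B_ir_i$, so that $y\le1$. If $y>0$, apply~\eqref{eq:cor1} to the utility $\sum_{i\in\mathcal E\cap\mathcal K}B_i$, with $\theta=M/y$ by~\eqref{eq:M}. The average loss per slot on requests in $\mathcal K$ is at most
\[
y\bar R\Big[\epsilon'+2\sqrt{\epsilon'(1+\ln(M/y))}\Big]
\le\bar R\Big[2\epsilon+5\sqrt{\epsilon(2+\ln(1/\epsilon))}\Big].
\]
We used that the left side increases in $y\in(0,1]$, and that $1+\ln129<6$. If $y=0$ there is no such loss.

Under perfect sensing, a request outside $\mathcal K$ earns at most $B^*$. By Lemma~\ref{lem:exact}, the number of such requests has the same law under the new policy. Nothing is lost if $B^*=0$. Otherwise $X\ge k/\epsilon\ge4k$, and for $t>L$ fact (a) and Chebyshev's inequality give
\[
\Pr\{|\mathcal R(t)|<k\}\le\frac X{(X-k)^2}\le2\epsilon .
\]
By (b), the expected number of channels with $Y_i(t)=0$ among the first $k$ members of $\mathcal R(t)$ is at most $2\epsilon k$. The expected number of diverted sensors is $\epsilon k$. Apart from these three kinds of failure, each free sensor earns at least $B^*$. The expected loss on requests outside $\mathcal K$ is thus at most $5\epsilon kB^*\le80\epsilon\bar R$ in each slot $t>L$.

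The slots $t\le L$ cost an amount bounded independently of $T$. Adding the two losses and letting $T\to\infty$ proves the lemma.

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

Put $\ell\triangleq\ln(1/q)$. We may assume $(3\ell+6)q<1$. Fix $T$ and an optimal perfect-sensing policy, with $u_i,r_i$ as in Lemma~\ref{lem:supply}. Define
\[
v_i\triangleq\frac{r_i}{\ob_iL_i}\le\min\Big\{u_i,\frac1{L_i}\Big\},\qquad n_i\triangleq\lceil\ell L_i\rceil\le(\ell+1)L_i .
\]
Since $v_i\le1$ and $\sum_iv_i\le k$, there is a random set of at most $k$ channels that contains each $i$ with probability $v_i$. Draw such sets $\mathcal P(t)$ independently in each slot.

Channel $i$ has a \emph{hit} in slot $t$ if $i\in\mathcal P(t)$ and $Y_i(t)=1$, whether or not it is sensed. Let $\mathcal C(t)$ be the set of channels $i$ with a hit in slots $t-n_i+1,\dots,t-1$. Let $\mathcal C'(t)\subseteq\mathcal C(t)$ consist of those for which such a hit was sensed.

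The policy gives priority to $\mathcal C'(t)$, and senses any $k$ of its members if it is too large. The remaining sensors go to a uniformly random subset of $\mathcal P(t)\setminus\mathcal C'(t)$ of the largest possible size. Condition on all states, false alarms and sets $\mathcal P(\cdot)$, and on the earlier choices. Then
\begin{equation}\label{eq:drop}
\text{each }i\in\mathcal P(t)\cup\mathcal C'(t)\text{ is left unsensed with probability at most }|\mathcal C(t)\setminus\{i\}|/k .
\end{equation}

Fix $i$, $t\ge n_i$ and $t'\in\{t-n_i+1,\dots,t\}$. Let $D$ be the event that $i$ has a hit in slot $t'$ and $Y_i(t)=1$. Then
\[
\Pr\{D\}\ge q^2v_i\ob_i\lambda_i^{t-t'}.
\]
Given $D$, we bound two kinds of failure.
\begin{itemize}
\item A hit of $i$ in a slot $t''$ with $t-n_i<t''<t'$ requires $i\in\mathcal P(t'')$ and $\xi_i(t'')=1$. These events are independent of $D$. So such a hit has probability at most $qn_iv_i\le(\ell+1)q$.
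\item A channel $j\ne i$ has a hit in a given slot other than $t'$ with probability $qv_j\ob_j$. Slot $t'$ contributes at most $qk$ hits of other channels in expectation. Hence $\mathcal C(t')\setminus\{i\}$ and $\mathcal C(t)\setminus\{i\}$ each have expected size at most
\[
q\sum_jn_jv_j\ob_j+qk\le(\ell+1)q\sum_jr_j+qk\le(\ell+2)qk .
\]
If $i$ is sensed in slot $t'<t$, then $i\in\mathcal C'(t)$. By~\eqref{eq:drop}, the probability that $i$ is unsensed in at least one of the slots $t'$ and $t$ is at most $2(\ell+2)q$.
\end{itemize}

Thus, with conditional probability at least $1-(3\ell+5)q$, slot $t'$ holds the first hit of $i$ in $\{t-n_i+1,\dots,t\}$ and $i\in\mathcal E(t)$. These events are disjoint for different $t'$. Summing over $t'$ and using $\lambda_i^{n_i}\le e^{-\ell}=q$, we obtain
\[
\Pr\{i\in\mathcal E(t)\}\ge q^2v_i\ob_iL_i(1-q)\big[1-(3\ell+5)q\big]\ge q^2r_i\big[1-(3\ell+6)q\big].
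\]
Multiply by $B_i$, sum over $i$ and $t$, divide by $T$ and let $T\to\infty$. This proves the lemma.

\end{document}
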